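\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IoU}{\mathrm{IoU}}

\title{Local maxima of the Lov\'asz extension of Intersection over Union are within a factor two of the optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As a function of the predicted set, the Intersection over Union (IoU, or Jaccard index) is neither submodular nor supermodular, so its Lov\'asz extension is not concave. This article asks how bad a local maximum of this extension can be. For every distribution of the ground truth, a local maximum of value $t$ is within $\min\{t,\frac14,(1-t)^2\}$ of the best expected IoU. Both the resulting factor two and the constant of the quadratic term are optimal. No constant factor holds for the local maxima of the soft IoU, nor for the global minima of the convex Lov\'asz-Softmax loss.
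\end{abstract}

\noindent\textbf{Keywords} Intersection over Union $\cdot$ Jaccard index $\cdot$ Lov\'asz extension $\cdot$ Local maxima

\section{Definitions}

Let $V=\{1,\dots,m\}$ be the set of pixels. We write $\one_A$ for the indicator of $A$ and $y_+$ for $\max(y,0)$. Two sets are \emph{comparable} if one contains the other.

\begin{definition}
Let the ground truth $Y$ be a random nonempty subset of $V$, with any distribution. For a prediction $A\subseteq V$,
\[
\IoU_Y(A)=\frac{|A\cap Y|}{|A\cup Y|},\qquad f(A)=\E\,\IoU_Y(A),\qquad f^*=\max_{A\subseteq V}f(A).
\]
\end{definition}

\begin{definition}
The level sets of $p\in[0,1]^m$ are the sets $\{i:p_i>\tau\}$ with $0\le\tau<1$. The Lov\'asz extension of $f$ is
\[
\hat f(p)=\int_0^1 f(\{i:p_i>\tau\})\,d\tau .
\]
The point $p$ is a local maximum if $\hat f(p')\le\hat f(p)$ for all $p'\in[0,1]^m$ close enough to $p$.
\end{definition}

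\section{The context of the question}

A Lov\'asz extension is convex exactly when the set function is submodular \cite{lovasz}. Kerdoncuff and Emonet \cite{ke} showed that neither $\IoU_Y$ nor $-\IoU_Y$ is submodular. As Berman et al.\ \cite{reply} replied, this does not affect the convex losses of \cite{yu,softmax}, which extend the IoU as a function of the \emph{mispredicted} pixels. These losses have another defect: their minimizers need not maximize $f$ \cite{abstain,abstain2}. In fact a convex loss that is consistent for the IoU needs exponentially many outputs \cite{zhang}.

The extension $\hat f$ considered in \cite{ke} does not have this defect. It is computed by sorting $m$ outputs, and every level set of a global maximum maximizes $f$. Its possible weakness lies in its other local maxima, which to our knowledge have not been studied.

The closest results concern general set functions. A set that is at least as good as all its subsets and supersets is a global maximum if the function is supermodular \cite{fujishige}. El Halabi, Orfanides and Hoheisel \cite{dc} call such sets strong local optima and relax this fact to approximately supermodular functions. El Halabi and Jegelka \cite{nonsub} analyze subgradient descent on non-convex Lov\'asz extensions. These guarantees depend on parameters that measure the failure of submodularity, and the one below has no such parameter. The landscapes of the Lov\'asz and multilinear extensions are compared in \cite[Appendix F]{koehler} for a supermodular function. For the IoU itself, earlier guarantees concern global optimization. Maximizing $f$ is the Jaccard median problem, which is NP-hard and has an approximation scheme for $1-f$ \cite{median}. A convex loss with $m^2+1$ outputs has regret at most $3-2\sqrt2$ \cite{zhang}.

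\begin{theorem}\label{main}
Let $p$ be a local maximum of $\hat f$ and let $t=\hat f(p)$. Every level set of $p$ has expected IoU $t$, and
\[
f^*-t\;\le\;\min\left\{t,\ \tfrac14,\ (1-t)^2\right\}.
\]
The statement becomes false if $t$ or $(1-t)^2$ is multiplied on the right by any constant smaller than $1$, even for strict local maxima.
\end{theorem}

So we always have $t\ge f^*/2$, and $t\ge(1+\sqrt{4f^*-3})/2$ when $f^*\ge3/4$. For instance, if an expected IoU of $0.9$ can be reached, then no local maximum is below $0.887$. We do not claim that $1/4$ is optimal. The theorem does not bound the time needed to reach a local maximum, and it does not cover other stationary points.

The inequalities are proved in Section~\ref{proof} and their optimality in Section~\ref{constants}. Section~\ref{others} treats the usual extensions.

\section{Proof of the near-optimality of the local maxima}
\label{proof}

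Let $S_1\subset\dots\subset S_r$ be the distinct level sets of $p$, and put $S_0=\emptyset$ and $S_{r+1}=V$. Fix a set $B$ with $f(B)=f^*$. It is nonempty since $f(V)>0$. Local maximality is used only through the following fact.

\begin{property}\label{levels}
We have $f(S_1)=\dots=f(S_r)=t$, and $f(T)\le t$ for every set $T$ comparable with all of $S_1,\dots,S_r$.
\end{property}

Indeed, $p=\sum_{j=1}^r\ell_j\one_{S_j}$ with $\ell_j>0$ and $\sum_j\ell_j=1$. At a convex combination of indicators of nested sets, $\hat f$ is the same combination of the values of $f$. Moving a small weight from $S_j$ to $T$ thus gives $f(T)\le f(S_j)$. Taking for $T$ another level set shows that the $f(S_j)$ are all equal, hence equal to $t$.

\subsection{The bound $(1-t)^2$}

We use the telescoping sum behind the greedy algorithm for submodular functions \cite{fujishige}, and we bound its error. For $1\le j\le r$ let
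\[
B_j=B\cap S_j,\qquad C_j=B\cap(S_{j+1}\setminus S_j),\qquad T_j=S_j\cup C_j .
\]
Put $B_{r+1}=B$, $I=B_1$, $W=T_r$ and $\kappa=\sqrt{|I|/|W|}$. Then $I\subseteq S_1\subseteq T_1\subseteq S_2\subseteq\dots\subseteq T_r=W$, and all the $B_j$ lie between $I$ and $W$. For a fixed $Y$, define $R=\sum_{j=1}^rR_j$, where
\[
R_j=\big(\IoU_Y(B_j\cup C_j)-\IoU_Y(B_j)\big)-\big(\IoU_Y(S_j\cup C_j)-\IoU_Y(S_j)\big).
\]
By Property~\ref{levels},
\begin{equation}\label{ER}
\E R=f^*-f(I)+\sum_{j=1}^r\big(t-f(T_j)\big)\;\ge\; f^*+t-f(I)-f(W)\;\ge\; f^*-t .
\end{equation}

Write $N(S)=|S\cap Y|$ and $U(S)=|S\cup Y|$. If $S$ is disjoint from $C_j$, then
\[
\IoU_Y(S\cup C_j)-\IoU_Y(S)=\frac{N(C_j)}{U(S\cup C_j)}-N(S)\left(\frac1{U(S)}-\frac1{U(S)+|C_j\setminus Y|}\right).
\]
The last bracket is at least as large for $S=B_j$ as for $S=S_j$. Hence
\[
R_j\le N(C_j)\left(\frac1{U(B_{j+1})}-\frac1{U(T_j)}\right)+N(S_j\setminus B)\left(\frac1{U(S_j)}-\frac1{U(T_j)}\right).
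\]
Each first bracket is at most $1/U(I)-1/U(W)$, and so is the sum over $j$ of the second brackets. Also $\sum_jN(C_j)=N(B\setminus I)$ and $N(S_j\setminus B)\le N(W\setminus B)$. With $z=N(W\setminus I)$ we get
\[
R\le z\left(\frac1{U(I)}-\frac1{U(W)}\right).
\]
Let $n=|I|+z\le|W|$, so that $U(I)=n+|Y\setminus W|$ and $U(W)=|W|+|Y\setminus W|$. This gives two bounds (the first is trivial if $z=0$):
\begin{align}
R&\le(n-|I|)\left(\frac1n-\frac1{|W|}\right)=1+\kappa^2-\frac{|I|}n-\frac n{|W|}\le(1-\kappa)^2,\label{R1}\\
R+\IoU_Y(I)+\IoU_Y(W)&\le\frac{z+N(I)}{U(I)}+\frac{N(I)}{U(W)}\le1+\kappa^2 .\label{R2}
\end{align}
If $\kappa\ge t$, then \eqref{ER} and \eqref{R1} give $f^*-t\le(1-t)^2$. If $\kappa\le t$, then \eqref{ER} and \eqref{R2} give $f^*+t\le1+t^2$, which is the same inequality. Therefore \emph{the gap is at most $(1-t)^2$}.

\subsection{The bound $1/4$}

We place the pixels on a line. List the blocks $S_{j+1}\setminus S_j$ in the order $j=0,\dots,r$, and inside each block put the pixels of $B$ first. Replace the $i$th pixel by the interval $((i-1)/|B|,\,i/|B|]$. Until the end of Section~\ref{proof}, $|\cdot|$ denotes length. The IoU is unchanged and now $|B|=1$. A \emph{run} is a maximal interval of $B$. Every run starts at the beginning of a block (Figure~\ref{line}).

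\begin{figure}[ht]
\centering
\begin{tikzpicture}
\fill[blue!25] (0,0) rectangle (1.2,0.5);
\fill[blue!25] (3.4,0) rectangle (5,0.5);
\fill[blue!25] (7.2,0) rectangle (9.2,0.5);
\draw (0,0) rectangle (11,0.5);
\draw[very thick] (3.4,0)--(3.4,0.7);
\draw[very thick] (7.2,0)--(7.2,0.7);
\node at (1.7,0.85) {$S_1$};
\node at (5.3,0.85) {$S_2\setminus S_1$};
\node at (9.1,0.85) {$V\setminus S_2$};
\draw (0,0)--(0,-0.12) node[below] {$0$};
\draw (2.4,0)--(2.4,-0.12) node[below] {$1/2$};
\draw (4.8,0)--(4.8,-0.12) node[below] {$1$};
\end{tikzpicture}
\caption{The pixels on the line for $r=2$. The runs of $B$ are shaded.}
\label{line}
\end{figure}

For a fixed $Y$ and $0\le s\le|V|$, let
\[
N(s)=|Y\cap[0,s]|,\qquad U(s)=|Y\cup[0,s]|,\qquad q(s)=\frac s{U(s)},\qquad G(s)=N(s)q(s).
\]
So $G(s)$ is $s$ times the IoU of $[0,s]$. Away from the ends of the pixels, $q'=1/U$ on $Y$ and $q'=(U-s)/U^2$ outside $Y$. In particular
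\begin{equation}\label{deriv}
q'\ge\frac{U-s}{U^2}\ge0,\qquad G'=\one_Y\,q+Nq'\ge0 .
\end{equation}

\begin{property}\label{runs}
We have $\E[N(s)/U(s)]\le t$ for all $s$. If $(\alpha,\beta]$ is a run and $a\ge0$ is a nonincreasing Lipschitz function on it, then $\E\int_\alpha^\beta aG'\le t\int_\alpha^\beta a$.
\end{property}

At the ends of the pixels, the first claim follows from Property~\ref{levels}. Inside a pixel, $N/U$ is affine or convex in $s$, according to whether the pixel is in $Y$ or not, so the claim holds everywhere. Thus $\Gamma(s)=\E G(s)-ts$ is nonpositive. It vanishes at $\alpha$, because $\alpha$ is $0$ or the end of a level set. Integration by parts gives $\int_\alpha^\beta a\Gamma'=a(\beta)\Gamma(\beta)-\int_\alpha^\beta a'\Gamma\le0$, which is the second claim.

Let $c=|Y\setminus B|$, so that $\IoU_Y(B)=|Y\cap B|/(1+c)$. For $s\in Y\cap B$ put $x=|Y\cap B\cap[0,s]|\le s$. Then $N(s)\ge x$ and $U(s)\le s+1-x+c\le(1+c)(s+1-x)$, so
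\[
G'(s)\ge\frac1{1+c}\cdot\frac{(s-x)+2x}{(s-x)+1}\ge\frac{\min(1,2x)}{1+c}.
\]
Integrating over $Y\cap B$,
\[
\int_BG'\ge\frac{|Y\cap B|-1/4}{1+c}\ge\IoU_Y(B)-\frac14 .
\]
By Property~\ref{runs} with $a=1$, the left side has expectation at most $t$. Therefore \emph{the gap is at most $1/4$}.

\subsection{The bound $t$}

The reason for the factor two is easy to see when $p=\one_A$. The ratio $|S|/|S\cup Y|$ increases with $S$, so $|S|f(S)$ is superadditive on disjoint sets. Then $f(A\cup B)\le f(A)$ forces $f(B\setminus A)\le t$, and $f(B)\le f(B\cap A)+f(B\setminus A)\le2t$. With $r$ level sets this argument cuts $B$ into $r+1$ pieces and only gives $(r+1)t$. To keep the factor two, we take a weighted sum of the inequalities of Property~\ref{runs} with total weight $2$.

Let $\sigma=1/2$, unless $1/2$ is interior to a run, in which case $\sigma$ is the right end of this run. Put
\[
\Lambda=B\cap(\sigma,\infty),\qquad \rho=|\Lambda|,\qquad \xi=1-\rho .
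\]
Then $\Lambda$ is a union of runs and $1/2\le\sigma\le1/2+\xi$. For $s\in\Lambda$ define
\[
P(s)=\max(1,s),\qquad a(s)=\frac{P(s)}s,\qquad w(s)=\left(1-\frac{2|\Lambda\cap[0,s]|}\rho\right)_+ .
\]
If $\Lambda$ is empty, all integrals over it are zero. The weights, which do not depend on $Y$, are
\[
\theta_0=\int_\Lambda\frac wP,\qquad \theta=\frac{\theta_0}{1+\theta_0},\qquad \lambda=1+\theta+\xi,\qquad \mu=2-\lambda\int_\Lambda a .
\]
Since $\int_\Lambda w=\rho/4$, we have $\theta\le1/5$. Also $\int_\Lambda(a-1)\le\int_{1/2}^1(1/s-1)\,ds=\ln2-1/2<1/5$, so
\begin{equation}\label{mu}
\mu=1+\xi^2-\theta\rho-\lambda\int_\Lambda(a-1)\;\ge\;1-\frac15-\frac{11}{25}\;>\;0 .
\end{equation}
We will show that, for every nonempty $Y$,
\begin{equation}\label{key}
\IoU_Y(B)\le\mu\,\frac{N(\sigma)}{U(\sigma)}+\lambda\int_\Lambda aG' .
\end{equation}
By Property~\ref{runs}, the right side has expectation at most $(\mu+\lambda\int_\Lambda a)\,t=2t$, so this is enough.

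Fix $Y$ and let
\[
e=|Y\cap B\cap[0,\sigma]|\le\xi,\qquad k=|Y\cap\Lambda|\le\rho,\qquad c=|Y\setminus B|,\qquad u=U(\sigma).
\]
Then $\IoU_Y(B)=(e+k)/(1+c)$ and $\sigma\le u\le\sigma+k+c$. For $s\in\Lambda$ we now write $x=|Y\cap\Lambda\cap[0,s]|$, so that $N(s)\ge e+x$. By \eqref{deriv}, the right side of \eqref{key} is at least $eQ_1+\lambda Q_2$, where
\[
Q_1=\frac\mu u+\lambda\int_\Lambda aq',\qquad Q_2=\int_{Y\cap\Lambda}a(s)\,\frac{s+x}{U(s)}\,ds .
\]

\begin{property}\label{Q}
We have $\displaystyle Q_1\ge\frac1{1+k+c}$ and $\displaystyle Q_2\ge\frac k{(1+c)(1+\min(\theta,k))}$.
\end{property}

This property implies \eqref{key}, because $(1+c)/(1+k+c)\ge1/(1+k)$ and so
\[
(1+c)(eQ_1+\lambda Q_2)\ge\frac e{1+k}+\frac{(1+\theta+\xi)\,k}{1+\min(\theta,k)}\ge\frac e{1+k}+k+\frac{\xi k}{1+k}\ge e+k .
\]

\paragraph{Proof of the bound on $Q_2$.}
We may assume $k>0$. On $Y\cap\Lambda$ we have $a(s)(s+x)\ge P+x$ and $U\le s+k-x+c\le(1+c)(P+k-x)$. Taking $x$ as the variable of integration,
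\[
(1+c)Q_2\ge\int_0^k\frac{P+x}{P+k-x}\,dx=k-\int_0^k\frac{k-2x}{P+k-x}\,dx\ge k-\int_0^{k/2}\frac{k-2x}{P+k/2}\,dx .
\]
Let $\eta=\int_0^{k/2}(1-2x/k)P^{-1}\,dx\le k/4$. We also have $\eta\le\theta_0$. Indeed $1-2x/k\le1-2x/\rho$, the function $P$ is nondecreasing, and $Y\cap\Lambda$ accumulates length $x$ no earlier than $\Lambda$ does. Apply Jensen's inequality to the concave function $y\mapsto y/(1+ky/2)$ at $y=1/P$, with the probability density $4(k-2x)/k^2$ on $[0,k/2]$. The mean of $y$ is $4\eta/k$, so
\[
(1+c)Q_2\ge k-\frac{k\eta}{1+2\eta}=\frac k{1+\eta/(1+\eta)} .
\]
The bound follows from $\eta/(1+\eta)\le\min(\theta,k)$.

\paragraph{Proof of the bound on $Q_1$.}
Let $d=1-\sigma$, so that $1/2-\xi\le d\le1/2$ and $1\le u+d\le1+k+c$. It is enough to prove $Q_1\ge1/(u+d)$. By the expression of $\mu$ in \eqref{mu}, this is equivalent to
\begin{equation}\label{M}
M:=\theta\rho+\lambda\int_\Lambda\big(a-1-a\,uq'\big)\;\le\;\xi^2+\frac d{u+d}.
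\end{equation}
Fix $s\in\Lambda$ and let $\psi(y)=(y-s)/y^2$. This function increases on $(0,2s]$ and decreases afterwards. Since $0\le U'\le1$ and $\sigma\ge1/2$, we have with \eqref{deriv}
\begin{equation}\label{psi}
q'(s)\ge\psi(U(s))\ge0,\qquad u\le U(s)\le u+s-\tfrac12 .
\end{equation}

\emph{First case: $u\le1$.} Here $u+s-1/2\le2s$, so \eqref{psi} gives $uq'\ge(1-s/u)_+$. The integrand in \eqref{M} is then nonpositive for $s\ge1$, and at most $1/\max(s,u)-1$ for $s\le1$. Let
\[
h=\int_\sigma^1\left(\frac1{\max(s,u)}-1\right)ds .
\]
We have $h\le\ln2-1/2<1/5$, and also
\[
h\le\frac1u\int_\sigma^1\big(1-\max(s,u)\big)\,ds=(1-u)\left(\frac12-\frac{\sigma-1/2}u\right)\le d(1-u).
\]
Using $\rho+\xi=1$ on the first line and $1/y\ge2-y$ on the second,
\begin{align*}
M&\le\theta\rho+\lambda h=h+(\theta\rho+h\xi)+\theta h\le d(1-u)+\tfrac15+\tfrac1{25},\\
\frac d{u+d}&\ge d(2-u-d)=d(1-u)+\tfrac14-\left(\sigma-\tfrac12\right)^2\ge d(1-u)+\tfrac14-\xi^2 .
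\end{align*}
Since $1/5+1/25<1/4$, this proves \eqref{M}.

\emph{Second case: $u\ge1$.} Let $\gamma=\min\{1,4/(2u+1)\}$. We first check that
\begin{equation}\label{gamma}
uq'(s)\ge(1-\gamma s)_+ .
\end{equation}
Suppose $u\le3/2$, so that $\gamma=1$. By \eqref{psi}, $uq'$ is at least the smaller of
\[
u\psi(u)=1-\frac su\qquad\text{and}\qquad u\psi\!\left(u+s-\tfrac12\right)=\frac u{u+s-1/2}\cdot\frac{u-1/2}{u+s-1/2}.
\]
Both are nondecreasing in $u$. At $u=1$ both are at least $1-s$, as in the first case, so \eqref{gamma} holds. Suppose now $u\ge3/2$. We may assume $s\le u$, since otherwise $1-\gamma s<0$. Then
\[
uq'\ge\frac uU\left(1-\frac sU\right)\ge\frac{u-s}{u+s-1/2}\ge1-\frac{2s}{u+1/2}=1-\gamma s,
\]
where the last inequality is equivalent to $2(s-1/2)^2+u/2-1/4\ge0$. This proves \eqref{gamma}.

Since $\theta\le\theta_0$, we obtain $M\le\int_\Lambda\varphi$ with $\varphi=\rho w/P+\lambda\big(a-1-a(1-\gamma s)_+\big)$. As $\rho w\le1\le\lambda$,
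\begin{align*}
\varphi&=\rho w-\lambda(1-\gamma)\le\gamma\rho w&&\text{if }s\le1,\\
\varphi&=\frac{\rho w}s-\lambda(1-\gamma s)_+\le\frac{\rho w}s\big(1-(1-\gamma s)_+\big)\le\gamma\rho w&&\text{if }s\ge1 .
\end{align*}
Integrating, and using $1/2-\xi\le d\le1/2$ and $u+d\ge1$,
\[
M\le\frac{\gamma\rho^2}4\le\frac{\rho^2}{2u+1}\le\frac{1/2-\xi+\xi^2/2}{u+d}\le\frac d{u+d}+\xi^2 .
\]
This proves \eqref{M}, hence Property~\ref{Q} and \eqref{key}. Therefore \emph{every local maximum reaches at least half of the optimum}.

\section{Explanation of the constants}
\label{constants}

Two examples complete the proof of Theorem~\ref{main}. If $\|p-\one_A\|_\infty<1/2$, all level sets of $p$ are comparable with $A$. So $\one_A$ is a strict local maximum as soon as $A$ is strictly better than all its proper subsets and supersets. In both examples $n\ge2$, and the probabilities are proportional to the given weights.

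\begin{property}
There are strict local maxima with $f^*/t$ arbitrarily close to $2$.
\end{property}

Let $V$ be the disjoint union of a set $A$ of size $n^3$, a set $C$ of size $n$, and $n^2$ sets $Z_l$ of size $n^2-1$. Fix a pixel $o\in A$. Give weight $1$ to $Y=A$, and weight $\omega=1-n^{-3}$ to $Y=C$ and to each $Y=\{o\}\cup Z_l$. Let $g$ be $f$ multiplied by the total weight. Then
\[
1<g(A)=1+\frac{\omega n^2}{n^3+n^2-1}<1+\frac1n .
\]
A subset of $A$ without $o$ has $g<1$. A subset of size $s$ containing $o$ has $g=s/n^3+\omega n^2/(s+n^2-1)$. This is convex in $s$ and equals $1$ at $s=1$, so it is below $g(A)$ for $s<n^3$. Each pixel outside $A$ belongs to only one ground truth, so a superset with $j\ge1$ more pixels has
\[
g\le\frac{n^3}{n^3+j}+\frac{\omega j}{n^3+j}+\frac{\omega n^2}{n^3+n^2-1}<g(A).
\]
Thus $\one_A$ is a strict local maximum. But $g(\{o\}\cup C)\ge2\omega n/(n+1)$, which tends to $2$.

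\begin{property}
There are strict local maxima with $t\to1$ and $(f^*-t)/(1-t)^2\to1$.
\end{property}

Let $K=\{1,\dots,n\}$, $A=K\cup\{n+1\}$, $B=K\cup\{n+2\}$ and $V=A\cup B$. Give the weights $n+1+1/n$, $n+2$ and $1$ to $Y=A$, $B$ and $K$ respectively. Let $L$ be $1-f$ multiplied by the total weight $2n+4+1/n$. Then
\[
L(A)=2+\frac1{n+1},\quad L(K)=2+\frac1n,\quad L(V)=2+\frac{n+1}{n(n+2)},\quad L(B)=L(A)-\frac{2(n-1)}{n(n+2)} .
\]
So $A$ is strictly better than $K$ and $V$. Removing a pixel of $K$ from any prediction strictly lowers $f$, hence $\one_A$ is a strict local maximum. It satisfies $1-t\sim1/n$ and $f(B)-t\sim1/n^2$.

\section{Explanation of the failure of the other extensions}
\label{others}

Theorem~\ref{main} depends on the choice of the extension. The soft IoU \cite{soft} is $\E\big[\sum_{i\in Y}p_i\big/\big(|Y|+\sum_{i\notin Y}p_i\big)\big]$. The multilinear extension is the mean of $f$ when each pixel $i$ is predicted independently with probability $p_i$.

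\begin{property}
For $m\ge3$, the soft IoU and the multilinear extension can have a strict local maximum of value below $3/m$ while $f^*>1-2/m$.
\end{property}

Let $Y=V$ with probability $2/m$ and $Y=\{1\}$ otherwise. Then $f(V)<3/m$ and $f(\{1\})>1-2/m$. At $\one_V$, the derivatives of the two extensions in $p_1$ are positive. Their derivatives in any other $p_i$ are respectively
\[
\frac2{m^2}-\frac{1-2/m}{m^2}>0\qquad\text{and}\qquad\frac2{m^2}-\frac{1-2/m}{m(m-1)}>0 .
\]
So $\one_V$ is a strict local maximum of both.

The Lov\'asz-Softmax loss $L_Y(p)$ of the foreground class \cite{softmax} is the Lov\'asz extension of $\Delta_Y(D)=|D|/|Y\cup D|$, evaluated at the vector of errors $|p-\one_Y|$. The next example is an instance of the abstention phenomenon described in \cite{abstain,abstain2}, and we include it only for comparison.

\begin{property}
Let $Y=\{j\}$ with probability $\pi_j$, where $0<\pi_j<1/2$ for all $j\in V$. Every level set of every minimizer of $\E L_Y$ has expected IoU at most $1/m$, while $f^*\ge\max_j\pi_j$ can be arbitrarily close to $1/2$.
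\end{property}

For $i\ne j$ we have $\Delta_{\{j\}}(D)\ge|D\cap\{i,j\}|/2$. Hence $L_{\{j\}}(p)\ge(1-p_j+\max_{i\ne j}p_i)/2$. Let $p_l$ be the largest coordinate and $\delta=\min_{j\ne l}(p_l-p_j)$. Then
\[
\E L_Y(p)\ge\frac12+\frac12\Big(\sum_{j\ne l}\pi_j(p_l-p_j)-\pi_l\,\delta\Big),
\]
which exceeds $1/2$ unless $p$ is constant. The constant vector $1/2$ has loss $1/2$. So every minimizer is constant, and its level sets are $\emptyset$ or $V$, with $f(\emptyset)=0$ and $f(V)=1/m$.

Among these four extensions, therefore, \emph{only $\hat f$ has all its local optima within a constant factor of the best expected IoU}.

\end{document}
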